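# The Census Fiber Without Symmetry: Motif Order and Latent Moments in Rank-Two Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Motif counts up to a fixed order leave a network model ambiguous. Dharmawan and Chin computed this ambiguity at order $2K-2$ for latent structure block models on $K$ rays, assuming mirror-symmetric slopes and a known radial law, and comparing only with models of the same kind. We remove these restrictions. For arbitrary slopes and weights and every $m\ge6$, a graphon matches the model on all graphs with at most $m$ vertices if and only if it is a planar random dot product graph with the same latent moments up to degree $m-1$. The fiber keeps a closed form. Order $2K$ determines the rays among $K$-ray models, order $2K+1$ determines them among all graphons, and both orders are sharp. For any planar latent law on more than two rays, the equivalence between motifs and moments holds generically and at all large orders, and it never loses more than five degrees. When each ray has its own radial law, the generic threshold falls to $K+\lceil(\sqrt{8K+1}-1)/2\rceil$. In rank three the loss is unbounded.

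## 1 Introduction

The densities of all graphs on at most $m$ vertices form the *census of order $m$*. It carries the same information as the law of an $m$-node sample. The models that share a census form its *fiber*, and no statistic of that order can tell them apart.

Dharmawan and Chin (2026) computed one such fiber. Their model is a random dot product graph (RDPG) on $K$ rays in the plane, with slopes and weights symmetric under a reflection and one fixed radial law. Within that family the fiber at order $2K-2$ is an explicit arc, and the friendship graph on $2K-1$ vertices separates its points. They left open what happens without symmetry or without a shared radial law, and whether every graph that sees a higher slope moment separates the arc.

Our theorem (Section 3) allows any slopes and weights, treats the radial law as unknown, and compares the model with every graphon. It says that the census of order $m\ge6$ is equivalent to the latent moments of degree at most $m-1$, up to an orthogonal map. The closed form survives: the symmetric arc is the axis of a triangle of models with the same census.

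One direction of the equivalence is immediate, since a vertex of degree $j$ reads a moment of degree $j$. The converse is delicate. A vertex of degree $m-1$ is adjacent to every other vertex, so no vertices are left over to select a direction in the latent plane. We recover the top moments from graphs with one or two such vertices. Section 4 extends the analysis to arbitrary planar laws, and Section 5 shows that the converse fails in rank three. Table 1 lists the resulting thresholds.

**Table 1.** Least census order that determines the $K$ rays.

| Family | Order |
|---|---|
| Symmetric slopes, known shared radial law (Dharmawan and Chin) | $2K-1$ |
| Any slopes and weights, unknown shared radial law | $2K$ |
| The same, compared with all graphons | $2K+1$ |
| One radial scale per ray, known base law, $K\ge7$ | $2K$ in the worst case |
| One radial law per ray, $K\ge4$ | $K+\lceil(\sqrt{8K+1}-1)/2\rceil$ generically, at most $2K+5$ always |

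**Contributions.** (i) The exact fiber among all graphons at every order $m\ge6$. (ii) Its closed form without symmetry, with sharp thresholds and minimal separators, and all separators of the symmetric arc. (iii) A motif–moment equivalence for arbitrary planar laws, with thresholds for ray-dependent radial laws. (iv) A generic extension to every rank, and a counterexample in rank three.

## 2 Related Work

**Graphons and identifiability.** All densities together determine a graphon (Borgs et al., 2010) and the latent law of an RDPG up to an orthogonal map (Lei, 2021). Finitely many determine a $K$-block model (Lovász and Sós, 2008). Grzesik et al. (2024) show that order $4K^2-K$ suffices, and order $2K+1$ if the blocks have distinct degrees. Those results concern step graphons. Our models need not be step graphons, and their communities may have equal mean degrees.

**Motifs and latent moments.** Bickel et al. (2011) recover latent moments by attaching paths to a root. Sogan and Rebafka (2026) show that rooted paths give the spectral coordinates when the eigenvalues are simple and no eigenfunction is orthogonal to the constants. We use this device in Lemma A.2(i) and Proposition 5.1(a). It costs extra vertices, and it fails when the mean slope is zero. Yang and Wu (2026) study a degree-balanced three-block model in which the bowtie is the first separator. From Dharmawan and Chin (2026) we take the expansion over edge subsets, the use of friendship graphs, and the parametrization of a fiber by a Jacobi matrix.

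**Classical tools.** For Jacobi matrices and Gauss–Radau rules see Golub (1973) and Gautschi (2004). For cycle spectra and rooted densities see Lovász (2012). The sign-change argument in Lemma A.1 is in the style of Karlin and Novikoff (1963). Recovering rays from an annihilating polynomial goes back to Prony and Sylvester. The collinearity step in Corollary 4.2 is a standard Cayley–Bacharach argument (Eisenbud et al., 1996). Proposition 5.1(b) adapts the two-frequency obstruction in multi-reference alignment (Bandeira et al., 2020).

## 3 Model and Main Theorem

**Generative model.** A *latent law* is a probability measure $P$ on $\mathbb R^d$ with $0\le\langle x,y\rangle\le1$ on its support. Its graphon is $\langle x,y\rangle$, and a simple graph $F$ has density
$$t(F;P)=\int\prod_{vw\in E(F)}\langle L_v,L_w\rangle\prod_{v\in V(F)}dP(L_v).$$
A planar law ($d=2$) is *nondegenerate* if it is not carried by two lines through the origin. It *has $K$ rays* if it is carried by $K$ closed half-lines from the origin and no fewer.

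Fix $0<C<1$, and put $T=\min(1,C^{-2}-1)$ and $s_*=\sqrt T$. A *configuration* $\Theta$ consists of a slope law $\pi=\sum_{i=1}^K w_i\delta_{s_i}$, with positive weights and distinct $s_i\in[-s_*,s_*]$, and a radial law $R$ on $(0,C)$. Its latent law is that of $z_1(1,s)$, where $z_1\sim R$ and $s\sim\pi$ are independent. Write $\mu_i=\mathbb E s^i$ and $\rho_i=\mathbb E z_1^i$. We call $\Theta$ *interior* if all $|s_i|<s_*$. *Mirroring* replaces $s$ by $-s$ and does not change the graphon. No symmetry of $\pi$ is assumed.

**The census and the moments.** Let $\mathrm{Cen}_m$ denote the census of order $m$. For a graphon $U$, write $U\equiv_jP$ if $U(a,b)=\langle L(a),L(b)\rangle$ almost everywhere, where the law of $L$ has the same moments as $P$ up to total degree $j$. For two latent laws this means that the moments agree after an orthogonal map. Expanding the inner products shows that
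$$U\equiv_{j}P\quad\Longrightarrow\quad t(F;U)=t(F;P)\ \text{ for every $F$ of maximum degree at most } j.\tag{1}$$
A census *determines the rays* within a class if every member with that census has a planar latent law whose rays are an orthogonal image of the given ones.

**The fiber.** Laws $\pi$ with $K$ atoms correspond bijectively to symmetric tridiagonal matrices $J$ with diagonal $a_0,\dots,a_{K-1}$ and off-diagonal $b_1,\dots,b_{K-1}>0$ (Gautschi, 2004). The slopes are the eigenvalues, the weights are the squared first entries of the unit eigenvectors, and $\mu_i=(J^i)_{11}$. List the entries as
$$(\theta_1,\dots,\theta_{2K-1})=(a_0,b_1^2,a_1,\dots,b_{K-1}^2,a_{K-1}),$$
and call the last two $\eta=b_{K-1}^2$ and $\xi=a_{K-1}$. Let $f_i$ be the monic characteristic polynomial of the leading $i\times i$ block, and let $\psi=f_{K-2}/f_{K-1}$.

We write $\mathsf K_n,\mathsf K_{a,b},\mathsf P_n,\mathsf C_n$ for complete graphs, complete bipartite graphs, paths and cycles, with $+$ for disjoint union and $\vee$ for join. The *slope index* $h(F)$ of Dharmawan and Chin is half the largest degree occurring in a subgraph of $F$ with all degrees even.

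**Theorem 3.1.** *Let $\Theta$ be a configuration with $K\ge3$ rays.*

*(a) Fiber among all graphons. For $m\ge6$, a graphon $U$ has $\mathrm{Cen}_m(U)=\mathrm{Cen}_m(\Theta)$ if and only if $U\equiv_{m-1}\Theta$. In that case they agree on every graph of maximum degree at most $m-1$.*

*(b) Fiber among configurations. For $m\ge4$, a configuration $\Theta'$ has the same census of order $m$ if and only if, possibly after mirroring, $\rho_i'=\rho_i$ and $\mu_i'=\mu_i$ for all $i\le m-1$. If $\Theta'$ has $K$ rays and $m\le2K$, the condition on the slopes is $\theta_i'=\theta_i$ for $i\le m-1$. The other $2K-m$ entries are free, subject to $b_i'>0$ and $\|J'\|\le s_*$.*

*(c) Endpoints. At order $2K-2$ the free entries fill the triangle*
$$\eta>0,\qquad -s_*-\eta\,\psi(-s_*)\ \le\ \xi\ \le\ s_*-\eta\,\psi(s_*).$$
*At order $2K-1$ they fill its section at the given $\eta$, an arc whose endpoints have a slope at $-s_*$ and at $s_*$.*

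*(d) Thresholds. Order $2K$ determines $\pi$ up to mirroring among configurations with $K$ rays, and determines the rays among all planar laws with at most $K$ rays. Order $2K+1$ determines the rays among all graphons. If $\Theta$ is interior, neither order can be lowered.*

*(e) Breakers. Fix $R$ and let $\Theta$ be interior. Let $r$ be the least odd number below $2K-1$ with $\mu_r\ne0$, or $r=2K-1$ if there is none. Among graphs on $2K$ vertices whose density varies on the arc in (c), exactly one has fewest edges. It is the star if $r=1$, and otherwise*
$$\mathsf K_1\vee\Big(\mathsf K_{1,r-1}+\tfrac{2K-1-r}{2}\,\mathsf K_2\Big).$$

*(f) The symmetric arc. If $\pi$ is symmetric, the symmetric members of the triangle form its axis $\xi=0$. Along the axis, with $R$ fixed, $t(F;\cdot)$ is constant if $h(F)\le K-2$ and strictly increasing in $\eta$ otherwise.*

The axis in (f) is the fiber of Dharmawan and Chin. They proved the statement for $h(F)\le K-1$ and left $h(F)\ge K$ open. The proof of (a) works for any slope law with at least three support points, atomic or not.

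**The smallest case.** Take $K=3$ and $\mu_1=\mu_3=0$. The triangle is $\eta>0$, $|\xi|\le s_*(1-\eta/(T-\mu_2))$, and on it $\mu_4=\mu_2(\mu_2+\eta)$ and $\mu_5=\mu_2\eta\xi$. Order 4 sees neither coordinate. Order 5 reads $\eta$ through the bowtie, and order 6 reads $\xi^2$ through four triangles on a common edge. So an interior symmetric configuration is identified at order $2K-1$ only if its symmetry is known in advance.

**Why $m$ vertices suffice.** Cycles of length 4, 5 and 6 force any competing graphon to have rank two. We then match moments one degree $j$ at a time. Leaves and triangles at a root give the half of the moments that is even under a certain reflection. If the slope law is already asymmetric below degree $j$, a subgraph that detects the asymmetry can be placed inside the root's neighbourhood, and it gives the odd half at no extra cost. When it is not, and in one exceptional case, we use two adjacent roots with a common neighbourhood. The resulting equations are quadratic and can be solved explicitly.

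## 4 Ray-Dependent Radial Laws

Without a shared radial law the densities no longer factor, but most of Theorem 3.1(a) remains.

**Theorem 4.1.** *Let $P$ be a nondegenerate planar law, let $m\ge6$, and let $U$ be a graphon with $\mathrm{Cen}_m(U)=\mathrm{Cen}_m(P)$.*

*(a) Then $U\equiv_{m-6}P$.*

*(b) Moreover $U\equiv_{m-1}P$ in each of the following cases: $P$ is invariant under a reflection; a fixed nonzero polynomial in the moments of degree at most three, given in (5), does not vanish at $P$; or $m\ge m_0(P)$.*

First give each ray its own radial scale. This is the general positive semidefinite rank-two degree-corrected block model with i.i.d. degree parameters.

**Corollary 4.2.** *Fix $K\ge7$ and a law $R$ on $(0,1]$. Consider the models with community weights $w_k>0$, independent degree parameters $x_a\sim R$, and edge probabilities $x_ax_bB_{c_ac_b}$. Here $B_{kl}=\langle v_k,v_l\rangle\in[0,1]$ for pairwise linearly independent $v_1,\dots,v_K\in\mathbb R^2$. Within this family, order $2K$ determines $(w,B)$ up to relabeling. Order $2K-1$ does so whenever the $v_k$ are not collinear.*

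Collinear $v_k$ give $B_{kl}\propto1+s_ks_l$. So the kernels of Theorem 3.1 are the only ones in this family that can need order $2K$, and the interior ones do need it.

Next give each ray its own radial law. This adds infinitely many parameters, yet it typically makes the rays easier to determine.

**Corollary 4.3.** *Fix $K\ge4$ distinct slopes in $(-s_*,s_*)$, and give ray $i$ weight $w_i>0$ and radial law $R_i$ on $(0,C)$. Let $m^*$ be the least order that determines the rays among planar laws with $K$ rays, and let $\ell=\lceil(\sqrt{8K+1}-1)/2\rceil$. Then $m^*\le2K+5$. If every $R_i$ has infinite support, then $m^*\ge K+\ell$, with equality unless the numbers*
$$c_{i,n}=w_i\int x^n\,dR_i(x),\qquad 1\le n<K+\ell,$$
*lie on a fixed algebraic hypersurface.*

## 5 Higher Rank

**Proposition 5.1.** *(a) For each $d$ there are an integer $m_0(d)$ and a nonzero polynomial in finitely many moments with the following property. If the polynomial does not vanish at a latent law $P$ on $\mathbb R^d$ and $m\ge m_0(d)$, then a graphon $U$ has the same census of order $m$ if and only if $U\equiv_{m-1}P$.*

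*(b) For every $j\ge3$ there are finitely supported latent laws $P,P'$ on $\mathbb R^3$ with the same census of order $2j-2$ and $P'\not\equiv_jP$.*

By (b), no constant can replace the 6 in Theorem 4.1(a) in rank three.

## 6 Scope and Discussion

For the models of Theorem 3.1, enlarging the class of competitors adds to the fiber only what the truncated moment problem already allows. A shared radial law is close to the worst case, because moments of different degrees then repeat the same information about the slopes.

**Limitations.** The results concern population densities and give no sample complexity. The reference kernel is positive semidefinite, although its competitors need not be. We do not know whether the loss of five degrees in Theorem 4.1(a) can always be removed. For unrestricted radial laws, the worst-case threshold is therefore located only between $2K$ and $2K+5$.

## Appendix A: Proofs

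Write $\bar z=\int z\,dP$ and $\Sigma=\int zz^\top dP$. A *form* is a homogeneous polynomial. Until Section A.8, $P$ is a nondegenerate planar law.

### A.1 Rank and low moments

Plane vectors with pairwise nonnegative inner products lie in a quadrant, that is, a closed right-angled cone. In the coordinates of that quadrant, $\Sigma$ is nonsingular with positive entries. By Perron's theorem its eigenvalues satisfy $\lambda_1>\lambda_2>0$, and there are *principal coordinates* in which $\Sigma=\mathrm{diag}(\lambda_1,\lambda_2)$ and $z_1>0$ on the support away from the origin. Call $P$ *centered* if $\bar z$ is an eigenvector of $\Sigma$, which in these coordinates means $\bar z_2=0$.

**Lemma A.1.** *If $\mathrm{Cen}_6(U)=\mathrm{Cen}_6(P)$, then $U\equiv_2P$. If $U$ has a planar latent law, order 4 suffices.*

*Proof.* Let $\lambda_i'$ be the eigenvalues of $U$. Put $\mathcal N_U(x)=\#\{i:\lambda_i'>x\}$ for $x>0$ and $\mathcal N_U(x)=-\#\{i:\lambda_i'<x\}$ for $x<0$. For $n\ge3$,
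$$t(\mathsf C_n;U)=\sum_i(\lambda_i')^n=n\int x^{n-1}\mathcal N_U(x)\,dx.$$
The difference $D=\mathcal N_U-\mathcal N_P$ is nonpositive for $x<0$ and nonnegative for $x>\lambda_1$. If $D(x_0)<0$ for some $x_0>0$, then $\mathcal N_U(x_0)\le1$, so $D\le0$ on $(x_0,\lambda_1)$. Hence for some $a\in[0,\lambda_1]$,
$$x^3(x-a)(x-\lambda_1)D(x)\ge0\quad\text{almost everywhere}.$$
This function has integral zero, because $\mathsf C_4,\mathsf C_5,\mathsf C_6$ match. So $D=0$, and the nonzero spectrum of $U$ is $\lambda_1,\lambda_2$. The spectral decomposition gives $U$ a planar latent law with the same $\Sigma$.

If $U$ is already planar, $\mathsf C_3$ and $\mathsf C_4$ determine its two nonnegative eigenvalues. Indeed, with the sum of cubes fixed, the sum of fourth powers increases strictly with the larger eigenvalue.

Finally, $t(\mathsf K_2)=\bar z_1^2+\bar z_2^2$ and $t(\mathsf P_3)=\lambda_1\bar z_1^2+\lambda_2\bar z_2^2$ determine each $\bar z_i^2$. Changing the signs of the coordinates aligns the means. ∎

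### A.2 Rooted densities

We match the remaining moments inductively. At *stage* $j\ge3$, the laws $P,P'$ have the same moments of degree below $j$, and we put
$$\delta(g)=\int g\,d(P'-P)\qquad\text{for forms $g$ of degree }j.$$
To *pass* the stage is to show that $\delta=0$, possibly after a reflection of $P'$ that preserves its lower moments. A kernel $G(x,y)$ is *matched* if it has the same integral under $P\otimes P$ and $P'\otimes P'$.

Fix the positions of one or two roots of a graph and integrate out the other vertices. If those other vertices have degree below $j$, the resulting polynomial is the same for $P$ and $P'$. This holds for every graph on which we compare $P$ and $P'$ at stage $j$.

Let $p_H(x)$ be the polynomial, under $P$, for one root joined to all vertices of $H$. Let $\kappa_H(x,y)$ be the polynomial for two nonadjacent roots joined to all vertices of $H$. Both are multiplicative over disjoint unions. Put
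$$X=x_1y_1,\qquad Y=x_1y_2+x_2y_1,\qquad Z=x_2y_2.$$
Since $\langle x,z\rangle\langle y,z\rangle=Xz_1^2+Yz_1z_2+Zz_2^2$, the kernel $\kappa_H$ is a form of degree $|V(H)|$ in $X,Y,Z$.

Suppose the censuses of order $j+1$ agree. The graphs $\mathsf K_1\vee H$ and $\mathsf K_2\vee H$ give:

- **(L)** $\delta(p_H)=0$ if $H$ has $j$ vertices and maximum degree at most $j-2$.
- **(Q)** $(X+Z)\kappa_H$ is matched if $H$ has $j-1$ vertices and maximum degree at most $j-3$.

Let $V_j$ be the span of the forms $p_H$ in (L).

A leaf at the root contributes $u=\langle x,\bar z\rangle$, and a triangle contributes $q=|\Sigma x|^2$. *Padding* $H$ with isolated vertices and disjoint edges multiplies $p_H$ by these factors. Since $q$ is positive definite, $q=cu^2+(u^\perp)^2$ for some $c>0$ and a linear form $u^\perp$ independent of $u$. Thus
$$\mathbb R[x_1,x_2]=\mathcal E\oplus u^\perp\mathcal E,\qquad\mathcal E=\mathbb R[u,q].$$
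We call the two summands *even* and *odd*. By (L), **$\delta$ vanishes on even forms**. For centered $P$ in principal coordinates, even and odd refer to the exponent of $x_2$.

**Lemma A.2.** *We have $\delta=0$ if either (i) $P$ is not centered and the censuses of order $j+2$ agree, or (ii) $p_{\mathsf K_{1,j-1}}\in V_j$ and the censuses of order $j+1$ agree.*

*Proof.* (i) A pendant path with two edges contributes $\langle x,\Sigma\bar z\rangle$, which is independent of $u$. Its products with the even forms of degree $j-1$ use $j+2$ vertices. Together with the even forms of degree $j$ they span all forms of degree $j$.

(ii) By (Q), $G=\langle x,y\rangle(x^\top\Sigma y)^{j-1}$ is matched, and $\int G(x,y)\,dP(y)=p_{\mathsf K_{1,j-1}}(x)$. In principal coordinates $G=\sum_bc_bX^{j-b}Z^b$ with all $c_b>0$. Therefore
$$0=2\,\delta(p_{\mathsf K_{1,j-1}})+\sum_{b=0}^jc_b\,\delta(x_1^{j-b}x_2^b)^2.$$
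The first term vanishes by (L), so every square does. ∎

### A.3 Product laws

A *product law* is a latent law of the form $z_1(1,s)$, with $z_1>0$ independent of a bounded variable $s$. Since $P$ is nondegenerate, its slope law has at least three support points.

**Proposition A.3.** *If $P$ is a product law, stage $j$ can be passed with the census of order $\max(j+1,6)$. If $P'$ is also a product law, order $j+1$ suffices. The only reflection used is mirroring.*

*Proof.* Put
$$n_i=\mu_ix_1+\mu_{i+1}x_2,\qquad N_i=\mu_iX+\mu_{i+1}Y+\mu_{i+2}Z=n_i(x)y_1+n_{i+1}(x)y_2.$$
Expanding $\prod_{vw}(1+s_vs_w)$ gives
$$p_H=\prod_v\rho_{\deg v+1}\sum_{S\subseteq E(H)}\prod_vn_{\deg_Sv},$$
and likewise for $\kappa_H$ with $\rho_{\deg v+2}$ and $N_i$. Deleting edges preserves the degree bounds. By induction on the number of edges, (L) and (Q) therefore hold with $\prod_vn_{\deg v}$ and $\prod_vN_{\deg v}$ in place of $p_H$ and $\kappa_H$. Padding now multiplies by $n_0$ and $n_1^2$, and $\mathcal E=\mathbb R[n_0,n_1^2]$.

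**Case 1: $\mu_1\ne0$.** Put $\sigma^2=\mu_2-\mu_1^2>0$.

*Stages $j=3,4$.* Here $\bar z\propto\Sigma e_1$ and $e_1$ is not an eigenvector, so $P$ is not centered. Lemma A.2(i) applies at order 6.

If $P'$ is a product law, we use instead
$$\delta(g)=(\rho_j'-\rho_j)\,\mathbb Eg(1,s)+\rho_j'(\mu_j'-\mu_j)\,g(0,1).$$
The even form $g=n_0^{j-2}(\mu_2^2n_0^2-\mu_1^2n_1^2)$ has $g(0,1)=0$ and
$$g(1,s)=\sigma^2(1+\mu_1s)^{j-2}(\mu_2+\mu_1^2+2\mu_2\mu_1s).$$
Nonnegativity of the kernel gives $1+\mu_1s\ge0$. So both factors increase with $\mu_1s$ and have positive mean, and Chebyshev's association inequality gives $\mathbb Eg(1,s)>0$. Hence $\rho_j'=\rho_j$. Then $g=n_0^j$ gives $\mu_j'=\mu_j$.

*Stages $j\ge5$.* Now (L) allows maximum degree three. Write $n_i=\alpha_in_0+\beta_in_1$, where
$$\sigma^2\alpha_i=\mu_2\mu_i-\mu_1\mu_{i+1},\qquad\sigma^2\beta_i=\mu_{i+1}-\mu_1\mu_i.$$
We have $\beta_3>0$, because $s^3$ increases with $s$.

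We also claim that $\alpha_2\beta_2=0$ implies $\alpha_3\ne0$. If $\beta_2=0$, then $\sigma^2\alpha_3=\mu_1(\mu_2^2-\mu_4)$. If $\alpha_2=0$, then $\mu_2\sigma^2\alpha_3=\mu_1(\mu_3^2-\mu_2\mu_4)$. Both are nonzero, since Cauchy–Schwarz is strict with three support points.

Put $\delta_b=\delta(n_0^{j-b}n_1^b)$, which vanishes for even $b$.

Suppose $\beta_2\ne0$. The path $\mathsf P_3$ has product $n_1^2n_2$, with odd part $\beta_2n_1^3$. Padding it gives $\delta_b=0$ for all odd $b\ge3$. Padding $\mathsf K_3$ and $\mathsf K_4$ with isolated vertices then gives
$$3\alpha_2^2\beta_2\,\delta_1=0,\qquad4\alpha_3^3\beta_3\,\delta_1=0.$$
One coefficient is nonzero, so $\delta=0$.

Suppose $\beta_2=0$, so that $n_2=\mu_2n_0$ and $\alpha_3\ne0$. The star $\mathsf K_{1,3}$ and the triangle with a pendant edge have odd parts $\alpha_3n_0n_1^3$ and $\alpha_3\mu_2^2n_0^3n_1$. Padding them gives $\delta_b=0$ for all $b<j$. Thus $\delta(g)=\tau g(e)$ for some $\tau$, where $e=(-\mu_1,1)$ spans the kernel of $n_0$. Note that $n_i(e)=\sigma^2\beta_i$.

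If $\beta_{j-3}\ne0$, then (L) for $\mathsf K_{1,j-3}+\mathsf K_2$ gives $\tau=0$. Otherwise apply (Q) to the graph with a single edge. It shows that $G=\langle x,y\rangle N_0^{j-3}N_1^2$ is matched, that is,
$$2\tau\int G(e,y)\,dP(y)+\tau^2G(e,e)=0.$$
Here $G(e,y)=\sigma^{2j-2}(y_2-\mu_1y_1)\,y_2^{j-3}y_1^2$. Its integral is a multiple of $\beta_{j-3}=0$, while $G(e,e)=\sigma^{2j-2}(1+\mu_1^2)\mu_1^2>0$. Again $\tau=0$.

**Case 2: $\mu_1=0$, and $\mu_r\ne0$ for a least odd $r<j$.** Now $n_0=x_1$ and $n_1=\mu_2x_2$. For $0\le b\le(r-1)/2$, take the star on $r$ vertices and add $b$ disjoint edges between its leaves. The maximum degree is $r-1\le j-2$, and the product is $n_{r-1}n_2^{2b}n_1^{r-1-2b}$.

For $r\ge5$ its odd part is $\mu_r\mu_2^{r-1}x_1^{2b}x_2^{r-2b}$. For $r=3$ the two odd parts are $\mu_3\mu_2^2x_2^3$ and $3\mu_2^2\mu_3x_1^2x_2+\mu_3^3x_2^3$. In both cases they span the odd forms of degree $r$. Since $r$ is odd, every odd monomial of degree $j$ is an odd monomial of degree $r$ times an even one. Padding gives $\delta=0$.

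**Case 3: $\mu_r=0$ for all odd $r<j$.** Mirroring preserves the lower moments. For odd $b$ put $o_b=\int z_1^{j-b}z_2^b\,dP'$.

In each monomial of a kernel in $\mathbb R[X,Y^2,Z]$, the exponents of $x_2$ and $y_2$ have equal parity. The even monomials of bidegree $(j,j)$ are matched, so the odd part of a matched kernel is matched. Under $P$, the only odd monomial that can have nonzero integral is $Z^j$.

By (Q), $(X+Z)N_0^{j-1}$ is matched, where $N_0=X+\mu_2Z$. Its coefficients $c_b$ are positive, and
$$\sum_{b\text{ odd}}c_bo_b^2=\begin{cases}0,&j\text{ even},\\c_j\rho_j^2\mu_j^2,&j\text{ odd}.\end{cases}$$
This settles even $j$. For odd $j$ it suffices to show $o_b=0$ for $b<j$, because then $o_j=\pm\rho_j\mu_j$.

Let $j=3$. If $P'$ is a product law, then $o_1=\rho_3'\mu_1=0$. In general, $\mathsf K_{2,3}$ shows that $N_0^3$ is matched. Since $\lambda_1\ne\lambda_2$ gives $\mu_2\ne1$, the kernel $XN_0^2$ is matched too. Its odd part is $2\mu_2X^2Z$, so $o_1=0$.

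Let $j\ge5$. Then $N_1=\mu_2Y$ and $N_2=\mu_2X+\mu_4Z$. The forms $N_0,N_2$ are independent because $\mu_4>\mu_2^2$. Apply (Q) to a path together with isolated vertices. It shows that $(X+Z)Y^2N_0^{j-3-c}N_2^c$ is matched for $0\le c\le j-3$, and hence so is $(X+Z)Y^2X^{j-3-c}Z^c$. At $x_1=y_1=1$ the latter is
$$(1+x_2y_2)(x_2+y_2)^2(x_2y_2)^c.$$
It does not contain $(x_2y_2)^j$, so its odd part has integral zero. For odd $b$, the choices $c=b-1$ and $c=b$ give
$$o_b(o_b+o_{b+2})=0\quad(b\le j-2),\qquad o_{b+2}(o_b+o_{b+2})=0\quad(b\le j-4).$$
Adding them shows that $o_{b+2}=-o_b$ for $b\le j-4$. If $o_1=0$ we are done.

Otherwise the first equation also gives $o_j=-o_{j-2}$, so $o_b^2=o_1^2$ for all odd $b\le j$. For a form $g(X,Z)$ of degree $j-1$, matching $(X+Z)g$ then reads
$$o_1^2\,g(1,1)=\rho_j^2\mu_j^2\,g(0,1).$$
By (Q) this holds for $g=N_0^{j-1}$ and, using a triangle, for $g=N_0^{j-4}N_2^3$. Dividing and taking cube roots gives $(\mu_2+\mu_4)/(1+\mu_2)=\mu_4/\mu_2$. This says $\mu_4=\mu_2^2$, a contradiction. ∎

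### A.4 Rays from moments

A latent law charges at most one half of each line through the origin. If it has at least three rays, a middle ray has positive inner product with all the others. So the lines determine the rays up to a common sign.

**Lemma A.4.** *Let $P$ have $K\ge3$ rays, and let $\omega\ne0$ be a form of degree $K$ vanishing on them.*

*(i) If $P'\equiv_{2K}P$, or if $P'\equiv_{2K-1}P$ and $P'$ has at most $K$ rays, then the rays of $P'$ are an orthogonal image of those of $P$.*

*(ii) If $g$ is a form of degree $K$ independent of $\omega$, then for only finitely many $\varepsilon$ is the zero set of $\omega+\varepsilon g$ an orthogonal image of that of $\omega$.*

*Proof.* (i) Align the moments. In the first case $\int\omega^2dP'=0$, so the second case applies. The two laws charge at most $2K$ lines. If only one of them charged some line, take a product of $2K-1$ linear forms that vanishes on exactly the other charged lines. Its integral would be nonzero for one law and zero for the other.

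(ii) Otherwise $\mathrm{span}(\omega,g)$ contains infinitely many nonproportional rotations of $\omega$, or of its mirror image. A rotated form is a trigonometric polynomial in the angle. So the span contains all these rotations and is rotation invariant. With $\zeta=x_1+\mathrm ix_2$, a two-dimensional invariant space is spanned by the real and imaginary parts of some $|\zeta|^{K-n}\zeta^n$. Its members vanish on equally spaced lines. Three or more such lines cannot carry rays that lie in one quadrant. ∎

### A.5 Proof of Theorem 3.1

(a) Combine Lemma A.1, Proposition A.3 for $3\le j\le m-1$, and (1).

(b) For a product law with invertible $\Sigma$, the vector $\Sigma^{-1}\bar z$ is a positive multiple of $e_1$. So the orthogonal map supplied by Lemma A.1 fixes $e_1$, and it is the identity or the mirror. Proposition A.3 now matches the moments $\int z_1^az_2^b\,dP=\rho_{a+b}\mu_b$ for $a+b\le m-1$. The converse is (1).

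Expanding $(J^i)_{11}$ over closed walks gives, for $i\le2K-1$,
$$\mu_i=\theta_i\prod_{2\le2n<i}\theta_{2n}+(\text{a polynomial in }\theta_1,\dots,\theta_{i-1}).\tag{2}$$
The product is positive, so matching $\mu_1,\dots,\mu_{m-1}$ is equivalent to matching $\theta_1,\dots,\theta_{m-1}$. The slopes lie in $[-s_*,s_*]$ exactly when the operator norm of $J$ is at most $s_*$.

(c) The leading block $J_0$ of size $K-1$ is fixed. Its eigenvalues strictly interlace the slopes of $\Theta$, so they lie in $(-s_*,s_*)$. By Cramer's rule, the last diagonal entry of $(xI-J_0)^{-1}$ is $\psi(x)$. In particular $\psi(s_*)>0>\psi(-s_*)$. Taking Schur complements, the conditions $s_*I\mp J\succeq0$ become
$$s_*-\xi-\eta\psi(s_*)\ge0,\qquad s_*+\xi+\eta\psi(-s_*)\ge0.$$
Equality makes $s_*$ or $-s_*$, respectively, an eigenvalue.

(d) Sufficiency follows from (a), (b) and Lemma A.4(i). If $\Theta$ is interior, $\xi$ can move on the arc. The characteristic polynomials $(x-\xi)f_{K-1}-\eta f_{K-2}$ are affine in $\xi$, so Lemma A.4(ii) shows that order $2K-1$ does not determine the rays.

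Next border $J$ with $a_K=0$ and a small $b_K>0$. This gives a configuration with $K+1$ rays and, by (2), the same $\mu_1,\dots,\mu_{2K-1}$. So order $2K$ does not suffice among all graphons.

(e) We use the expansion
$$t(F;\Theta)=\prod_v\rho_{\deg v}\sum_{S\subseteq E(F)}\prod_v\mu_{\deg_Sv}.\tag{3}$$
For $F$ on $2K$ vertices, only $\mu_{2K-1}$ varies. A varying term therefore needs a set $S$ with a vertex of degree $2K-1$ and no vertex of odd degree below $r$. For $r=1$ the smallest such set is the star.

For $r\ge3$ all other degrees are at least 2. One of them is odd by parity, hence at least $r$. The fewest edges occur exactly for the degree sequence $(2K-1,r,2,\dots,2)$. Deleting the hub leaves $(r-1,1,\dots,1)$, which is a star plus a matching. For this graph only $S=E(F)$ contributes a varying term. That term is a nonzero multiple of $\mu_{2K-1}$, or of its square when $r=2K-1$.

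(f) By (2), $\pi$ is symmetric exactly when all $a_i=0$. The walk expansion then shows that $\mu_{2n}$ is a polynomial in $\eta$ with nonnegative coefficients and positive constant term. It is nonconstant exactly when a closed walk of length $2n$ can reach the last index, that is, when $n\ge K-1$. By (3), $t(F;\cdot)$ is also a polynomial in $\eta$ with nonnegative coefficients, and it is nonconstant exactly when $h(F)\ge K-1$. ∎

### A.6 Proof of Theorem 4.1

Work in principal coordinates. If $P$ is centered and its odd moments of degree three vanish, then
$$\kappa_1:=\kappa_{\mathsf K_1}=\lambda_1X+\lambda_2Z,\qquad\kappa_2:=\kappa_{\mathsf K_2}=(\gamma'X+\gamma Z)^2+\gamma^2Y^2,\tag{4}$$
where $\gamma'=\int z_1^3\,dP$ and $\gamma=\int z_1z_2^2\,dP>0$.

**Lemma A.5.** *Suppose $P$ is centered and its odd moments of degree at most six vanish. Then every form of degree $k$ in $\mathcal S=\mathbb R[X,Y^2,Z]$ is a linear combination of two-rooted densities of graphs with at most $k+5$ vertices, whose non-root vertices have degree at most six.*

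*Proof.* By (4), $\mathcal S=\mathbb R[\kappa_1,\kappa_2,X]$. The forms $\kappa_1,\kappa_2$ have a common zero $(1,Y_0,-\lambda_1/\lambda_2)$ with $Y_0\in\mathrm i\mathbb R$. We claim that $\kappa_H$ is nonzero there for some nonempty $H$ with at most six vertices and maximum degree at most four.

Suppose not. Put $Q=z_1^2+Y_0z_1z_2-(\lambda_1/\lambda_2)z_2^2$ and $M=\int Q\,zz^\top dP$. By nondegeneracy $\int|Q|^2dP>0$, so $M\ne0$. The cycles $\mathsf C_3,\mathsf C_4$ give $\mathrm{tr}M^3=\mathrm{tr}M^4=0$, so the $2\times2$ matrix $M$ is nilpotent. A nonzero symmetric nilpotent matrix is not real. Hence $Y_0\ne0$, and $Q$ has no real zero other than the origin.

Put $\zeta=z_1+\mathrm iz_2$ and $c_{ab}=\int\zeta^a\bar\zeta^bQ\,dP$. Since $2\langle z,z'\rangle=\zeta\bar\zeta'+\bar\zeta\zeta'$, the value of $\kappa_H$ at our point is
$$2^{-|E(H)|}\sum_{\text{orientations of }H}\ \prod_vc_{\mathrm{out}(v),\mathrm{in}(v)}.$$
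From $\mathrm{tr}M=\mathrm{tr}M^2=0$ we get $c_{11}=c_{20}c_{02}=0$. As $M\ne0$, we may exchange $\zeta$ and $\bar\zeta$ so that $c_{20}=0\ne c_{02}$. In a nonzero term, every vertex of degree two is then a sink. Consider three graphs in turn.

1. The graph $\mathsf K_{2,4}$ gives $c_{40}^2c_{02}^4=0$, so $c_{40}=0$.
2. Take a triangle and add a new common neighbour for each of its edges. A transitive orientation of the triangle has a factor $c_{40}$. The cyclic ones give $2c_{31}^3c_{02}^3=0$, so $c_{31}=0$.
3. In $\mathsf K_5$, only orientations with all out-degrees two now survive, so $c_{22}=0$.

The form $\zeta^2\bar Q$ is a combination of $\zeta^4$, $\zeta^3\bar\zeta$ and $\zeta^2\bar\zeta^2$. Therefore $\int|Q|^2\zeta^2dP=0$. On a quadrant, $\zeta^2$ lies in a closed half-plane and reaches its boundary only on the two boundary rays. So $P$ is carried by those rays, a contradiction. This proves the claim.

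For this $H$, the vanishing of the odd moments gives $\kappa_H\in\mathcal S$. Modulo $(\kappa_1,\kappa_2)$, the form $\kappa_H$ is a nonzero multiple of $X^{|V(H)|}$, and $X+Z$ is a nonzero multiple of $X$. By induction on the degree, $\mathcal S$ is generated as a module over $\mathbb R[\kappa_1,\kappa_2,\kappa_H]$ by $1$ and $(X+Z)X^i$ for $0\le i\le4$.

An edge between the roots realizes $X+Z$. One leaf at each root realizes $\bar z_1^2X$. A product of degree $k$ therefore needs either $k+2$ vertices or $2+2i+(k-1-i)\le k+5$ vertices. ∎

**Proof of (a).** By Lemma A.1 it suffices to pass stage $j$ with order $j+6$. By Lemma A.2(i) we may assume that $P$ is centered. Let $r\ge3$ be the least degree below $j$ in which $P$ has a nonzero odd moment, or $r=j$ if there is none.

*Suppose $r\le6$.* Join two roots, and attach leaves and triangles that realize even forms $g_1(x)$ of degree $j-1$ and $g_2(y)$ of degree $r-1$. This uses $j+r$ vertices. The even part of $(X+Z)g_1g_2$ is matched, so $x_2g_1(x)\,y_2g_2(y)$ is matched. Hence the product of any odd moment of degree $j$ with any odd moment of degree $r$ is the same for both laws.

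If $r<j$, this gives $\delta=0$. If $r=j$, the odd moments of degree $j$ agree up to one common sign, which a reflection removes.

*Suppose $r\ge7$.* For an odd form $g$, the kernel $g(x)g(y)$ is symmetric in $x,y$, so it is a form in $X,Y,Z$. It is invariant under simultaneous reflection, so it lies in $\mathcal S$. If $r=j$, Lemma A.5 shows that $(\int g\,dP)^2=(\int g\,dP')^2$ for every odd $g$ of degree $j$. The odd moments again agree up to one common sign.

If $r<j$, let $k$ be the odd one of $r-1,r$, and let $g$ range over odd forms of degree $k$. The functional $\phi(g)=\int z_1^{r-k}g\,dP$ is nonzero by the choice of $r$. Realize $g(x)g(y)$ by Lemma A.5. Attach $r-k$ leaves at $y$ and an even form $g_1$ of degree $j-k$ at $x$. This uses at most $j+6$ vertices and gives
$$\delta(g_1g)\,\phi(g)=0\qquad\text{for all }g.$$
Both factors are linear in $g$, so $\delta(g_1g)=0$ for all $g$. These products span the odd forms of degree $j$.

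**Proof of (b).** If $P$ is invariant under a reflection, then $\bar z$ lies on its axis and $P$ is centered. The form $p_{\mathsf K_{1,j-1}}$ is even, so it lies in $V_j$. Lemma A.2(ii) passes every stage.

For the second case, the polynomial is
$$\det(\bar z,\Sigma\bar z)\cdot\det\big(u^3,\,uq,\,p_{\mathsf P_3},\,p_{\mathsf K_3}\big),\tag{5}$$
where the second determinant is that of the coefficients of four binary cubics. Where (5) is nonzero, Lemma A.2(i) passes stage 3. For $j\ge4$, the even forms and the padded cubics show that $V_j$ contains every form of degree $j$.

The polynomial (5) is not identically zero. By Section A.3 it is nonzero at a product law with $\mu_1\alpha_2\beta_2\ne0$, and any law on three positive slopes has this property.

For the third case, the span of all $p_H$ is an $\mathcal E$-submodule of $\mathcal E\oplus u^\perp\mathcal E$. Since $\mathcal E$ is Noetherian, it is generated by the $p_H$ with $|V(H)|\le j_0$ for some $j_0\ge2$. For $j>j_0$, padding these graphs to $j$ vertices leaves their maximum degree at most $j-2$. Hence $p_{\mathsf K_{1,j-1}}\in V_j$. If $m\ge j_0+6$, part (a) passes the stages up to $j_0$, and Lemma A.2(ii) passes the rest. ∎

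### A.7 Proofs of the corollaries

**Proof of Corollary 4.2.** The density of $F$ is $\prod_v\rho_{\deg v}\cdot t(F;P)$ with $P=\sum_kw_k\delta_{v_k}$. So we compare two planar laws $P,P'$ with $K$ atoms each. A nonzero signed measure with $n$ atoms cannot annihilate all polynomials of degree $n-1$.

If the $v_k$ are collinear, their line misses the origin, so a rotation makes $P$ a product law. Lemma A.1 and Proposition A.3 at order $2K$ give $P'\equiv_{2K-1}P$. Hence $P'$ is an orthogonal image of $P$.

Now let the $v_k$ be noncollinear and let the censuses of order $2K-1$ agree. Suppose no orthogonal image of $P'$ equals $P$. Replace $P'$ by an image for which the first degree $j$ of disagreement is largest. By Theorem 4.1(a), $D:=j-1\ge2K-7\ge K$. So $\Delta=P'-P$ has at most $2D$ atoms and annihilates all polynomials of degree $D$.

*The atoms of $\Delta$ are collinear.* Fix an atom $p$, and list the others in groups according to the line joining them to $p$. If every group had at most $D$ members, we could pair the $i$th with the $(i+D)$th and cover them all by $D$ lines missing $p$. The product of the equations of these lines would not be annihilated. So each atom lies on a line containing at least $D+2$ atoms. Two such lines would contain at least $2D+3$ atoms, so there is only one.

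The law $P$ has an atom off this line, and $P'$ shares it. Thus $\Delta$ has at most $2K-2$ atoms, so $j\le2K-3$ and the censuses of order $j+2$ agree. If $e$ is the direction of the line, then $\delta(g)=\tau g(e)$ with $\tau\ne0$.

By Lemma A.2(i), $P$ is centered. Since $\delta$ vanishes on even forms, we may take $e=e_2$, and $j$ is odd. Apply (L) to $\mathsf P_3$ and $\mathsf K_3$ padded with edges. This gives $\int z_2^3\,dP=0$ and $\mathrm{tr}M^3=0$ for $M=\int z_2\,zz^\top dP$. As $M$ is real, symmetric and $2\times2$, it follows that $\mathrm{tr}M=0$. So the odd moments of degree three vanish, and (4) holds.

For $4\le r\le j$, let $k$ be the odd one of $r-1,r$. The kernels
$$\langle x,y\rangle\,\kappa_1^a\kappa_2^c\,u(y)^{r-k}q(x)^{(j-k)/2},\qquad a+2c=k-1,$$
use at most $j+2$ vertices, so they are matched. At $x=e_2$ they are positive multiples of $y_1^{r-k}y_2^{a+1}(y_1^2+y_2^2)^c$, and these span the odd forms of degree $r$.

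For $r<j$, matching says that the odd moments of $P$ of degree $r$ vanish. For $r=j$ the kernels are symmetric, and matching says the same of $P+P'$. Reflecting $P'$ therefore makes the moments agree through degree $j$. This contradicts the choice of $P'$. ∎

**Proof of Corollary 4.3.** Theorem 4.1(a) and Lemma A.4(i) give $m^*\le2K+5$. Note that $\ell$ is the least integer with $\binom{\ell+1}2\ge K$. Put $c_{i,0}=w_i$ and $\Lambda_n(g)=\sum_ic_{i,n}g(s_i)$. The moments of degree $n$ are the values of $\Lambda_n$ on polynomials of degree at most $n$.

*Generic upper bound.* Consider the matrix with rows $(c_{i,K+b}\,s_i^a)_{i\le K}$ for $0\le a\le b<\ell$. The substitution $c_{i,K+b}=s_i^{b(b+1)/2}$ turns it into a Vandermonde matrix with $\binom{\ell+1}2\ge K$ rows. So some $K\times K$ minor is a nonzero polynomial.

Since $K\ge4$, the linear map from the $c_{i,n}$ to the moments of degrees one to three is onto. So (5) is also a nonzero polynomial in the $c_{i,n}$.

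Suppose neither polynomial vanishes. By Theorem 4.1(b), order $K+\ell$ matches the moments up to degree $K+\ell-1$. Let $\omega'\ne0$ be a form of degree $K$ vanishing on the rays of the competitor. Then $\int\omega'z_1^{b-a}z_2^a\,dP=0$ for $0\le a\le b<\ell$. The rank condition gives $\omega'(1,s_i)=0$ for all $i$, so the lines, and hence the rays, agree.

*Lower bound.* Put $D=K+\ell-2$. The equations $\Lambda_n(s^ag)=0$, for $K\le n\le D$ and $0\le a\le n-K$, number $\binom\ell2<K$. They have a solution $g\ne0$ of degree below $K$. For small $\varepsilon$, the polynomial
$$\omega_\varepsilon=\prod_i(s-s_i)+\varepsilon g$$
has real roots $s_i^\varepsilon$ near the $s_i$. For $n\le D$, the functional $\Lambda_n$ annihilates every multiple of $\omega_\varepsilon$ of degree at most $n$.

Let $L_i^\varepsilon$ be the Lagrange polynomials of these roots, and put $c_{i,n}^\varepsilon=\Lambda_n(L_i^\varepsilon)$. Division by $\omega_\varepsilon$ gives
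$$\Lambda_n(f)=\sum_ic_{i,n}^\varepsilon f(s_i^\varepsilon)\qquad(\deg f\le n\le D),$$
and $c_{i,n}^\varepsilon\to c_{i,n}$ as $\varepsilon\to0$.

The Hankel matrices of $R_i$ are invertible because its support is infinite. Multiplying $w_iR_i$ by a suitable polynomial close to 1 therefore gives a positive measure with moments $c_{i,0}^\varepsilon,\dots,c_{i,D}^\varepsilon$. Place these measures on the rays of slope $s_i^\varepsilon$. The resulting latent law has the same moments up to degree $D$, hence the same census of order $K+\ell-1$. By Lemma A.4(ii), we can choose $\varepsilon$ so that its rays are not an orthogonal image of the original ones. ∎

### A.8 Proof of Proposition 5.1

(a) First require that $\Sigma$ be invertible and that $\bar z,\Sigma\bar z,\dots,\Sigma^{d-1}\bar z$ be independent. The eigenvalues $\lambda_i$ are then distinct. Cycles of length at most $2d+4$ give $\sum_{\lambda'}(\lambda')^4\prod_i(\lambda'-\lambda_i)^2=0$, the sum being over the spectrum of $U$. So every nonzero eigenvalue of $U$ is some $\lambda_i$, and the same cycles fix the multiplicities.

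Paths determine each $\bar z_i^2$, so $U\equiv_2P$. Pendant paths with at most $d$ edges span all linear forms. Hence stage $j$ can be passed with $dj+1$ vertices.

For large $j$ we use (L), which holds in any dimension. Let $k_0=d^2+d+2$, and consider the star forms
$$g_k=p_{\mathsf K_{1,k-1}}=\int\langle x,z\rangle(x^\top\Sigma z)^{k-1}dP(z),\qquad3\le k\le k_0.$$
Treat the moments as free variables and set $\Sigma=I$. Then the $g_k$ are arbitrary forms of their degrees. Choose them to be monomials of distinct degrees: $x_i^{a_i}$ and $x_i^{a_i+1}$ for each $i$, and $x_i^{b_{il}}x_l$ for each $i\ne l$.

Every monomial of sufficiently large degree, say at least $j_0>k_0$, is a product of these. To see this, let $x_i$ have the largest exponent. Reduce each other exponent below $k_0$ using $x_l^{a_l}$, and remove what is left of it using $x_i^{b_{il}}x_l$. The large remaining power of $x_i$ is a product of copies of $x_i^{a_i}$ and $x_i^{a_i+1}$.

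Hence, off the zero set of a nonzero product of minors, products of the $g_k$ span all forms of each degree in $[j_0,2j_0)$. They then span all forms of every degree $j\ge j_0$, and (L) passes these stages. Take $m_0=dj_0+1$.

(b) Let $z=2^{-1/2}(1,\cos\vartheta,\sin\vartheta)$, where $\vartheta$ takes $3j$ equally spaced values with probabilities
$$\frac1{3j}\Big(1+\frac13\cos\big((j-1)\vartheta\big)+\frac13\cos(j\vartheta+\phi)\Big).$$
The kernel is $\frac12+\frac14e^{\mathrm i(\vartheta-\vartheta')}+\frac14e^{-\mathrm i(\vartheta-\vartheta')}$. So a density is a positive combination of products $\prod_v\mathbb Ee^{\mathrm in_v\vartheta}$, with $\sum_vn_v=0$ and $|n_v|\le\deg v$.

On at most $2j-1$ vertices, a nonzero product has every $n_v\in\{0,\pm(j-1),\pm j\}$. Let $A$ and $B$ be the signed counts of the values $\pm j$ and $\pm(j-1)$. The product is a positive multiple of $e^{-\mathrm iA\phi}$, and $Aj+B(j-1)=0$. If $A\ne0$, then $|A|\ge j-1$ and $|B|\ge j$, which needs $2j-1$ vertices. So $\mathrm{Cen}_{2j-2}$ does not depend on $\phi$.

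On the other hand, $t(\mathsf K_{j-1,j})=c+c'\cos((j-1)\phi)$ with $c'>0$. This graph has maximum degree $j$. By (1), the laws with $\phi=0$ and $\phi=\pi/(j-1)$ do not satisfy $P'\equiv_jP$. ∎
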